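\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{^{\top}}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}

\begin{document}

\title{The Value of Randomization for\\ Linear Classifiers under Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing a classifier at random hides it from an attacker, and has long been proposed as a defense against evasion. For linear and kernel classifiers this is known to help on some examples, but not how much it can help. In this work, we determine the largest possible gain. On data of diameter $D$, we compare the best randomized linear classifier, attacked with strength $\eps$, to the best deterministic one, attacked with strength $\eps'<\eps$. For Euclidean attacks in unrestricted dimension, the worst-case ratio of their errors is $\Theta(D/\sqrt{\eps^2-\eps'^2})$. We prove a sharp dimension-free law for every $\ell_p$ norm with $1<p<\infty$, and a dimension-free upper bound for $\ell_\infty$. The $\ell_1$ norm is the only exception: with $m$ features, and $m$ large, the ratio is $\Theta(D\log m/(\eps-\eps'))$. In the upper bounds, one deterministic classifier replaces a randomized one for all data distributions and attack strengths at once. Conversely, there are data on which every deterministic linear classifier is close to chance, while a randomized one raises no false alarms and detects almost every attack. Gaussian randomization, in contrast, never gains more than a factor of two.
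\end{abstract}

\section{Introduction}

Spam filters and malware detectors face opponents who modify malicious samples at test time so that they pass as legitimate. Linear classifiers are common in these applications, and a standard way of securing them is to model learning as a game between a learner and a data generator~\cite{dalvi04,bruckner12}.

Randomization is a second line of defense~\cite{barreno06,biggio08}. An attacker who knows only the distribution of the classifier must find one manipulation that works against many of its realizations. Rota Bul\`o \emph{et al.}~\cite{rotabulo} combined the two ideas in their \emph{randomized prediction games}, and trained Support Vector Machines (SVMs) with Gaussian weights. They asked whether randomization improves the trade-off between detection and false alarms, and whether it protects against attacks that were not anticipated. Their evidence on both points was experimental.

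Later theory has not measured this advantage. Mixtures can be strictly more robust than their components~\cite{pinot20,meunier21,dbouk23}. Every randomized binary classifier is also matched by a deterministic one~\cite{gnecco23}, but that classifier is a weighted vote, which is no longer linear. Neither fact tells us how much a designer loses by deploying a single hyperplane.

We answer this question up to constant factors for every $\ell_p$ attack with $1\le p<\infty$, allowing arbitrary distributions over classifiers. For Euclidean attacks, the answer is the square root of the bound given by dimension-free convexity theorems~\cite{adiprasito}. The upper bounds come from the other player in the game. We construct a randomized attack that needs no knowledge of the classifier, and that succeeds with a definite probability whenever no hyperplane is robust. It adds differences of training samples with random signs and weights $1,\frac12,\frac13,\dots$

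Sect.~\ref{sec:value} defines the value of randomization, proves the upper bounds and gives a training algorithm that attains them. Sect.~\ref{sec:lower} constructs the randomized classifiers that match these bounds. Kernels are treated in Sect.~\ref{sec:kernel}, and the consequences for classifier design in Sect.~\ref{sec:discussion}. Sect.~\ref{sec:related} reviews related work, and Sect.~\ref{sec:conclusions} lists what remains open.

\section{The Value of Randomization}\label{sec:value}

Samples belong to a set $\X\subseteq\R^m$ of diameter at most $D$ in a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. A linear classifier $f(x)=w\T x+b$ flags $x$ as malicious if $f(x)>0$. We allow $w=0$.

\subsection{Definition of the evasion game}

\textbf{The learner.} A \emph{randomized classifier} is any Borel probability distribution $Q$ over $(w,b)$. Deterministic classifiers are identified with point masses. The probability of a false alarm on a legitimate sample $x$ is
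\[
\alpha(Q,x)=\Prob_{f\sim Q}[f(x)>0].
\]

\textbf{The data generator.} The attacker knows $Q$, but not the classifier drawn from it. With strength $\eps$, it may move a malicious sample to any point of $\R^m$ within distance $\eps$. Its best evasion probability is
\[
\beta_\eps(Q,x)=\sup_{\|\delta\|\le\eps}\Prob_{f\sim Q}[f(x+\delta)\le0].
\]

A \emph{dataset} is a pair of finitely supported probability distributions on $\X$, one legitimate and one malicious. We write $\FP(Q)$ for the mean of $\alpha$ under the first and $\FN_\eps(Q)$ for the mean of $\beta_\eps$ under the second. The \emph{risk} is
\[
R_\eps(Q)=\FP(Q)+\FN_\eps(Q).
\]
Thus a classifier that ignores its input has risk $1$.

The \emph{value of randomization} $V_m(\eps',\eps)$ is the least $K$ such that
\[
\inf_f R_{\eps'}(f)\le K\inf_Q R_\eps(Q)
\]
for every dataset of diameter at most $D$ in $\R^m$. Comparing two attack strengths is standard in robust learning~\cite{dkm20}. It is also necessary for a dimension-free answer: we will see that $V_m(\eps,\eps)$ is unbounded in $m$ for Euclidean attacks.

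\begin{theorem}[Value of randomization]\label{thm:main}
Let $0<\eps'<\eps\le D/32$, and let the norm be $\ell_p$.
\begin{enumerate}[(i)]
\item If $1<p<\infty$ and $q=\min\{p,2\}$, then
\[
\sup_m V_m(\eps',\eps)=\Theta\left(\frac{D}{(\eps^q-\eps'^q)^{1/q}}\right).
\]
\item If $p=1$ and $m\ge1+(D/\min\{\eps',\eps-\eps'\})^{12}$, then
\[
V_m(\eps',\eps)=\Theta\left(\frac{D\log m}{\eps-\eps'}\right).
\]
The upper bound holds for every norm and every $m\ge2$.
\item If $p=\infty$, then $\sup_mV_m(\eps',\eps)=O(D/(\eps-\eps'))$. For $\eps=2\eps'$ this is tight up to a factor $O(\log(D/\eps))$.
\end{enumerate}
The implied constants depend only on $p$.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemma~\ref{lem:norms} and Theorem~\ref{thm:exist} below, by averaging over the dataset. The lower bounds are Theorems~\ref{thm:lp}, \ref{thm:l1} and~\ref{thm:linf}. For (iii), take $m=\lfloor D/\eps'\rfloor$ in Theorem~\ref{thm:linf} and scale the data by $m\eps'$.
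\end{IEEEproof}

\subsection{Two elementary bounds}

We first record what classical arguments give. The first bound is the usual comparison of Gibbs and voting classifiers~\cite{langford02}. The second uses Kirchberger's theorem~\cite{kirchberger}: if the convex hulls of two subsets of $\R^m$ meet, then so do the hulls of two subsets with at most $m+2$ points in total.

\begin{proposition}\label{prop:easy}
Fix any norm and any $\eps\ge0$.
\begin{enumerate}[(i)]
\item If $Q$ is centrally symmetric about $\bar f$ (\emph{e.g.}, Gaussian), then $\FP(\bar f)\le2\FP(Q)$ and $\FN_\eps(\bar f)\le2\FN_\eps(Q)$.
\item $V_m(\eps,\eps)\le m+2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) The score $f(x)$ is symmetric about $\bar f(x)$. Hence $Q$ errs with probability at least $1/2$ wherever $\bar f$ errs.

(ii) Given $Q$, let $A$ be the set of legitimate samples with $\alpha<1/(m+2)$. Let $B$ be the union of the closed $\eps$-balls around the malicious samples with $\beta_\eps<1/(m+2)$. By the union bound, any $m+2$ labeled points from $A$ and $B$ are classified correctly by some $f$. The compact convex hulls of $A$ and $B$ are therefore disjoint. A classifier that separates them strictly errs only on samples where the loss of $Q$ is at least $1/(m+2)$.
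\end{IEEEproof}

\subsection{Existence of a deterministic substitute}

We use two properties of the norm.

\begin{assumption}\label{ass}
There are $q\in[1,2]$ and $c,\Lambda\ge1$ such that:
\begin{enumerate}[(i)]
\item either $q=c=1$, or $q>1$, the function $N(x)=\|x\|^q$ is differentiable, and for all $x,y$,
\begin{equation}\label{eq:smooth}
N(x+y)\le N(x)+\nabla N(x)\T y+(c\|y\|)^q;
\end{equation}
\item for every sequence $z_1,z_2,\dots$ in the unit ball there is a symmetric random vector $S$ with $\|S\|\le\Lambda$ and
\begin{equation}\label{eq:spread}
\Prob\Big[|w\T S|\ge\max_i|w\T z_i|/i\Big]\ge\tfrac14\quad\text{for all }w.
\end{equation}
The law of $S$ depends measurably on the sequence. If $q>1$, then $S$ lies in the span of the $z_i$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:norms}
Assumption~\ref{ass} holds:
\begin{enumerate}[(a)]
\item for $\ell_p$, $1<p<\infty$, with $q=\min\{p,2\}$ and $c,\Lambda$ depending only on $p$ (for $p=2$, with $c=1$ and $\Lambda=8$);
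\item for every norm on $\R^m$, with $q=1$ and $\Lambda=4(2+\ln m)$;
\item for $\ell_\infty$, with $q=1$ and an absolute constant $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a) and (b), take independent uniform signs $\sigma_i$ and put
\[
H=\sum_{i\ge1}\sigma_iz_i/i.
\]
The series converges almost surely, since $\sum_ii^{-2}<\infty$. Let $i$ attain the maximum in \eqref{eq:spread}. Given the other signs, at least one value of $\sigma_i$ gives $|w\T H|\ge|w\T z_i|/i$, so this event has probability at least $1/2$. If $\Lambda\ge4\E\|H\|$, then $\Prob[\|H\|>\Lambda]\le1/4$, and $S=H\mathbf 1[\|H\|\le\Lambda]$ satisfies \eqref{eq:spread}. It remains to bound $\E\|H\|$.

(a) Inequality \eqref{eq:smooth}, with $c$ depending only on $p$, is the $q$-uniform smoothness of $\ell_p$~\cite{xu91}. For $p=2$ it is an identity with $c=1$. Apply it to successive partial sums of $H$. The gradient terms have mean zero, so Fatou's lemma gives $\E\|H\|^q\le c^q\sum_ii^{-q}$. Hence $\E\|H\|\le cq/(q-1)$.

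(b) By John's theorem~\cite{john48}, there is a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt m\|x\|$. Splitting the series at $i=m$ gives
\[
\E\|H\|\le\sum_{i\le m}\frac1i+\Big(m\sum_{i>m}\frac1{i^2}\Big)^{1/2}\le2+\ln m.
\]

(c) Fix $L\ge1$ such that a standard Gaussian $g$ satisfies $400\,\E(|g|-L)_+^2\le1/4$. We define independent centered Gaussian vectors $G_0,G_1,\dots$ by specifying their covariances. That of $G_0$ is $\sum_iz_iz_i\T/i^2$. Obtain $B_t$ by clipping each coordinate of $G_t$ at $\pm L$ times its standard deviation, and give $G_{t+1}$ the covariance of $20(G_t-B_t)$.

The coordinates of $G_0$ have standard deviation at most $2$. By the choice of $L$, those of $G_t$ have standard deviation at most $2^{1-t}$. Thus $S=4\sum_tB_t$ is symmetric and $\|S\|_\infty\le16L$.

Fix $w$, and let $s_t$ be the standard deviation of $w\T G_t$. Then $s_0\ge\max_i|w\T z_i|/i$, and we may assume $s_0>0$. Since $s_t\to0$, some index $t$ maximizes $s_t$. For this index, $w\T(G_t-B_t)$ has standard deviation $s_{t+1}/20\le s_t/20$. Consequently,
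\begin{align*}
\Prob[|w\T G_t|\ge s_t/2]&\ge0.6,\\
\Prob[|w\T(G_t-B_t)|\ge s_t/4]&\le0.04.
\end{align*}
So $|4w\T B_t|\ge s_t\ge s_0$ with probability at least $1/2$. The rest of the sum defining $w\T S$ is symmetric and independent of this term. With probability at least $1/2$ it does not have the opposite sign, which proves \eqref{eq:spread}.
\end{IEEEproof}

The next lemma is the central step. A centered random vector can lie strictly on one side of a hyperplane through the origin with probability arbitrarily close to one. This requires rare large values on the other side. The harmonic sum finds those values without knowing the hyperplane.

\begin{lemma}\label{lem:core}
Let Assumption~\ref{ass} hold. Let $Z$ be a finitely supported random vector with $\E Z=0$ and $\|Z\|\le1$, and let $0<\theta\le1$. There is a random vector $\zeta$, independent of $Z$, with $\|\zeta\|\le\theta$ and
\[
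\Prob[w\T(Z+\zeta)\le0]\ge\frac{\theta}{68\Lambda}\quad\text{for all }w.
\]
If $q>1$, then $\zeta$ lies in the span of the support of $Z$.
\end{lemma}
\begin{IEEEproof}
Draw independent copies $Z_1,Z_2,\dots$ of $Z$, draw $S$ from this sequence as in Assumption~\ref{ass}, and set $\zeta=\theta S/\Lambda$.

Fix $w$, write $X=w\T Z$, and let $P$ be the probability in the statement. Since $\zeta$ is symmetric, $P\ge\Prob[X\le0]/2$. If $X$ has a nonpositive median, then $P\ge1/4$ and we are done. Otherwise, rescale $w$ so that $1$ is a median of $X$.

Put $F(s)=\Prob[X\le-s]$. Because $X$ is centered,
\[
\int_0^\infty F(s)\,ds=\E X_-=\E X_+\ge\tfrac12.
\]
Let $t=\Lambda/\theta\ge1$ and $M=\sum_{i\ge1}F(it)$. Since $F$ is nonincreasing, the integral is at most $t(F(0)+M)$. As $1/(2t)\le1$, it follows that
\begin{equation}\label{eq:tail}
F(0)+\min\{1,M\}\ge1/(2t).
\end{equation}

The event that $w\T Z_i\le-it$ for some $i$ has probability at least $1-e^{-M}\ge\min\{1,M\}/2$. Given any sequence in this event, \eqref{eq:spread} and symmetry yield $w\T S\le-t$, that is, $w\T\zeta\le-1$, with probability at least $1/8$. Independently, $X\le1$ with probability at least $1/2$. Hence $\min\{1,M\}\le32P$. We also have $F(0)\le2P$, so \eqref{eq:tail} gives $34P\ge\theta/(2\Lambda)$.
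\end{IEEEproof}

For $r\ge0$ and $0<\Delta\le D$, define
\[
r\oplus\Delta=(r^q+\Delta^q)^{1/q},\qquad
\gamma(\Delta)=\frac{\Delta}{136\,c\Lambda D}.
\]
We now show that either some hyperplane is robust, or one randomized attack has a definite effect on all hyperplanes.

\begin{lemma}\label{lem:alt}
Let Assumption~\ref{ass} hold, and let $A\subseteq\X$ and $B\subseteq\X\times(0,\infty)$ be finite and nonempty. For $\tau=(x^-,x^+,r)\in A\times B$, put $z_\tau=(x^+-x^-)/r$. Let $v=\sum_\tau\lambda_\tau z_\tau$ be a convex combination of minimum norm.
\begin{enumerate}[(i)]
\item If $\|v\|>1$, then some $f$ with $\|w\|_*=1$ satisfies $f\le0$ on $A$, and $f(x^+)>r$ for all $(x^+,r)\in B$.
\item If $\|v\|\le1$, draw $\tau$ with probability proportional to $\lambda_\tau/r$. There is a random $\delta$, jointly distributed with $\tau$, such that $\|\delta\|\le r\oplus\Delta$ and every $f$ satisfies
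\begin{equation}\label{eq:attack}
\Prob[f(x^-)>0]+\Prob[f(x^++\delta)\le0]\ge\gamma(\Delta).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Separate the convex hull of the $z_\tau$ from the open ball of radius $\|v\|$. This gives $w$ with $\|w\|_*=1$ and $w\T z_\tau\ge\|v\|>1$ for all $\tau$. Take $b=-\max_{x\in A}w\T x$.

(ii) The random vector $Z=r(z_\tau-v)$ is centered, by the choice of the probabilities. Minimality gives $\|v\|\le\|z_\tau\|$, so $\|Z\|\le2D$. Apply Lemma~\ref{lem:core} to $Z/(2D)$ with $\theta=\Delta/(2cD)$, and scale back. We obtain $\zeta$ with $\|\zeta\|\le\Delta/c$ and $\Prob[w\T(Z+\zeta)\le0]\ge\gamma(\Delta)$ for all $w$. Set $\delta=-rv+\zeta$. Then
\[
f(x^++\delta)-f(x^-)=w\T(Z+\zeta).
\]
Whenever this is nonpositive, at least one of the two events in \eqref{eq:attack} occurs.

It remains to bound $\|\delta\|$. For $q=1$, use the triangle inequality. For $q>1$, minimality gives $\nabla N(v)\T(z_\tau-v)\ge0$ for all $\tau$. The $\lambda$-average of these numbers is zero, so they vanish wherever $\lambda_\tau>0$. Hence $\nabla N(v)\T\zeta=0$. Since $\nabla N(-rv)$ is a multiple of $\nabla N(v)$, inequality \eqref{eq:smooth} gives $\|\delta\|^q\le r^q+\Delta^q$.
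\end{IEEEproof}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumption~\ref{ass} hold, let $0<\Delta\le D$, and put $K=4/\gamma(\Delta)=544\,c\Lambda D/\Delta$. For every randomized classifier $Q$ there is a linear classifier $f$ such that, for all $x\in\X$ and all $\eps\ge0$,
\[
\alpha(f,x)\le K\alpha(Q,x),\qquad
\beta_\eps(f,x)\le K\beta_{\eps\oplus\Delta}(Q,x).
\]
\end{theorem}
\begin{IEEEproof}
With $x$ ranging over $\X$ and $\eps$ over $[0,\infty)$, define
\begin{align*}
A&=\{x:\alpha(Q,x)<1/K\},\\
B&=\{(x,\eps\oplus\tfrac\Delta2):\beta_{\eps\oplus\Delta}(Q,x)<1/K\}.
\end{align*}
Losses are at most one, so it suffices to make the loss of $f$ vanish in the cases listed in $A$ and $B$. If either set is empty, a constant classifier does this.

Otherwise, apply Lemma~\ref{lem:alt}, with $\Delta/2$ in place of $\Delta$, to finite nonempty subsets of $A$ and $B$. Suppose that case (ii) occurs. Its attack has norm at most $\eps\oplus\frac\Delta2\oplus\frac\Delta2\le\eps\oplus\Delta$. The average over $f\sim Q$ of the left side of \eqref{eq:attack} is then less than $2/K=\gamma(\Delta/2)$, a contradiction. So case (i) occurs, and any finitely many of the constraints
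\[
f(x)\le0\ \ (x\in A),\qquad f(x)\ge r\ \ ((x,r)\in B)
\]
can be met with $\|w\|_*\le1$. The constraints are closed, and one of each kind bounds $b$. By compactness, a single $f$ meets all of them. For $(x,r)\in B$ with $r=\eps\oplus\frac\Delta2$, and $\|\delta\|\le\eps$, we get $f(x+\delta)\ge r-\eps>0$.
\end{IEEEproof}

The classifier $f$ depends only on $Q$, $\X$ and $\Delta$. It thus replaces $Q$ for every data distribution and along the whole security evaluation curve, with false alarms and missed detections controlled separately.

\subsection{Finding a deterministic substitute}

On a given dataset, the learner can compete with all randomized classifiers without knowing any of them. Algorithm~\ref{alg} applies the local-ratio technique~\cite{baryehuda85} to Lemma~\ref{lem:alt}. Each round finds nearest points in the convex hulls of the two classes. In the Euclidean case, this is the dual of a hard-margin SVM~\cite{bennett00}.

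\begin{algorithm}[t]
\caption{Support-vector pruning}\label{alg}
\begin{algorithmic}[1]
\Require Samples $x_1,\dots,x_n$; labels $y_i=\pm1$ (malicious is $+1$); within-class probabilities $u_i>0$; strength $\eps'>0$.
\State Set $\tilde u=u$. Call sample $i$ \emph{active} if $\tilde u_i>0$.
\While{both classes have active samples}
\State Minimize $\|\sum_i\pi_iy_ix_i\|$ over vectors $\pi\ge0$ that are supported on active samples and sum to one on each class.
\If{the minimum exceeds $\eps'$}
\State \Return the classifier of Lemma~\ref{lem:alt}(i) for the active samples, with all radii equal to $\eps'$.
\EndIf
\State Set $t=\min_{i:\pi_i>0}\tilde u_i/\pi_i$ and $\tilde u\gets\tilde u-t\pi$.
\EndWhile
\State \Return a constant classifier correct on all active samples.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold, and let $\eps=\eps'\oplus\Delta$ with $0<\Delta\le D$. Algorithm~\ref{alg} stops within $n$ rounds and returns $f$ with
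\[
R_{\eps'}(f)\le\frac2{\gamma(\Delta)}\inf_QR_\eps(Q).
\]
Moreover, a single randomized attack of strength $\eps$ forces every linear classifier to have expected false-alarm and miss rates summing to at least $\gamma(\Delta)R_{\eps'}(f)/2$. For the Euclidean norm and rational input, the algorithm runs in polynomial time.
\end{theorem}
\begin{IEEEproof}
Each update deactivates a sample, which bounds the number of rounds. Let $(t_k,\pi^k)$ be the successive updates, and put $T=\sum_kt_k$. The output has zero loss on the active samples. The total weight subtracted is $2T$, so $R_{\eps'}(f)\le2T$.

In round $k$, apply Lemma~\ref{lem:alt}(ii) with $\lambda$ equal to the product of the two class components of $\pi^k$. All radii are equal, so $x^-$ and $x^+$ have these components as their laws. Combine the resulting attacks as follows. Given the malicious sample $x_i$, choose round $k$ with probability $t_k\pi_i^k/u_i$, and draw $\delta$ from the attack of that round conditioned on $x^+=x_i$. With the remaining probability, take $\delta=0$. This is well defined because $\sum_kt_k\pi_i^k\le u_i$ for every $i$.

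Multiply \eqref{eq:attack} by $t_k$ and sum over $k$. Under the combined attack, the two error rates of any classifier sum to at least $\gamma(\Delta)T$. Averaging over $Q$ gives $R_\eps(Q)\ge\gamma(\Delta)T$.

In the Euclidean case, each round solves a convex quadratic program on a subset of the input, which takes polynomial time~\cite{kozlov80}. The output can be scaled so that $w=\sum_i\pi_iy_ix_i$. If $i_k$ is deactivated in round $k$, then $u_{i_k}=\sum_{l\le k}t_l\pi^l_{i_k}$. This nonsingular triangular system shows that the $t_k$ have polynomial bit length.
\end{IEEEproof}

\section{Randomized Classifiers that Attain the Bounds}\label{sec:lower}

In this section, $e_0,e_1,\dots$ denote coordinate vectors, and $x^{(j)}$ is coordinate $j$ of $x$.

\subsection{Euclidean and other $\ell_p$ attacks}

Suppose that every malicious sample carries a feature of its own, such as a random obfuscation string. The learner gives most features a small positive weight. It balances them with a few large negative weights, whose positions it keeps secret.

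\begin{theorem}\label{thm:lp}
Let $1<p<\infty$, $q=\min\{p,2\}$, $0<\eps'\le\eps\le D/2$ and $\Delta=(\eps^q-\eps'^q)^{1/q}$. For every $\kappa>0$, there are a dataset of diameter at most $D$ in some $\ell_p^m$ and a randomized classifier $Q$ such that
\begin{gather*}
R_{\eps'}(f)\ge0.9\quad\text{for all }f,\\
\FP(Q)=0,\qquad\FN_\eps(Q)\le16\Delta/D+\kappa.
\end{gather*}
For $p=2$, one may take $m=n+1$ and $\kappa=26/\sqrt n$, for any $n\ge3D^2/\eps'^2$.
\end{theorem}
\begin{IEEEproof}
First let $p\le2$. Put $\rho=D/2$, and take $n$ large enough that $a^p=\eps'^p-\rho^p(10/n)^{p-1}$ defines some $a\ge0$. The only legitimate sample is $0$. The malicious distribution is uniform on $x_i=ae_0+\rho e_i$, $1\le i\le n$. The diameter is at most $D$.

\textbf{Deterministic classifiers.} If $f(0)>0$, the risk is at least one. Otherwise, suppose that $\beta_{\eps'}(f,x_i)=0$ for $k\ge1$ samples. By linearity, $f$ is positive on the $\eps'$-ball around their centroid, so this ball excludes $0$. Thus $a^p+\rho^pk^{1-p}>\eps'^p$, which means $k<n/10$.

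\textbf{The randomized classifier.} Put $h=(\eps^p-a^p)^{1/p}$ and $\eta=4h/\rho$. We construct $Q$ with $\FP(Q)=0$ and $\FN_\eps(Q)\le2\eta$. If $\eta\ge1/2$, never flagging is enough. Otherwise, let $\xi_1,\dots,\xi_n$ be independent, equal to $1$ with probability $1-\eta$ and to $-(1-\eta)/\eta$ with probability $\eta$. They have mean zero and variance at most $1/\eta$. Set
\[
f(x)=\mu x^{(0)}+\sum_{j=1}^n\xi_jx^{(j)}-\frac\rho4,\qquad\mu=\frac{\rho}{4(\eps-a)}.
\]
The origin is never flagged.

Fix $i$ and an attack $\delta=(\delta_0,u)$ with $\|\delta\|_p\le\eps$. Write $s=\|u\|_p$ and $\varphi(s)=\eps-(\eps^p-s^p)^{1/p}$, so that $\delta_0\ge-\eps+\varphi(s)$. On the event $\xi_i=1$,
\[
f(x_i+\delta)\ge\rho/2+\mu\varphi(s)+\xi\T u.
\]
This is positive if $s=0$, so let $s>0$. The function $\varphi$ is nonnegative and convex, with $\varphi(0)=0$ and $\mu\varphi(h)=\rho/4$. Treating $s\le h$ and $s\ge h$ separately gives $\rho/2+\mu\varphi(s)\ge\rho s/(4h)$. Since $\|u\|_2\le s$, Chebyshev's inequality yields
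\[
\Prob\Big[\xi\T u\le-\frac{\rho s}{4h}\Big]\le\frac{16h^2}{\eta\rho^2}=\eta.
\]
Adding $\Prob[\xi_i\ne1]=\eta$, we obtain
\[
\FN_\eps(Q)\le2\eta=\frac{16h}D\le\frac{16\Delta}D+8\Big(\frac{10}n\Big)^{1-1/p}.
\]
This proves the claims for $p\le2$.

\textbf{The case $p>2$.} Identify $\ell_p^{2^n}$ isometrically with $L_p$ of the uniform measure on $\{\pm1\}^n$. Use the Euclidean construction with $a^2=\eps'^2-10(p-1)\rho^2/n$. Take $e_0$ to be the constant function $1$, and $e_i$ the $i$th coordinate function. Interpret $x^{(j)}$ as the $L_2$ inner product of $x$ with $e_j$. The diameter is again at most $D$.

By Bessel's inequality, the coefficients of an attack $\delta$ have Euclidean norm at most $\|\delta\|_{L_2}\le\|\delta\|_{L_p}\le\eps$. Hence $\FN_\eps(Q)\le16h/D$, where $h=\sqrt{\eps^2-a^2}$ tends to $\Delta$ as $n\to\infty$. Bonami's inequality~\cite{bonami70} states that
\[
\Big\|ae_0+\sum_{i\ge1}b_ie_i\Big\|_{L_p}^2\le a^2+(p-1)\sum_{i\ge1}b_i^2.
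\]
The centroid argument now gives $a^2+(p-1)\rho^2/k>\eps'^2$, and so $k<n/10$ as before.
\end{IEEEproof}

\subsection{$\ell_1$ attacks}

Here the learner monitors a random set of features, as in the random subspace method~\cite{ho98}. It gains an additional logarithmic factor by also hiding the size of this set.

\begin{theorem}\label{thm:l1}
Let $0<\eps'<\eps\le D/32$, $\Delta=\eps-\eps'$, $g=\min\{\eps',\Delta\}$ and $n\ge(D/g)^{12}$. There are a dataset of diameter at most $D$ in $\ell_1^{n+1}$ and a randomized classifier $Q$ such that $R_{\eps'}(f)\ge0.9$ for all $f$, and
\[
R_\eps(Q)\le\frac{1000\,\Delta}{D\log_2n}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\rho=D/4$, $a=\eps'-g$ and $k=\lceil10\rho^2/g^2\rceil\le(D/g)^2$. The single malicious sample and the random legitimate sample are
\[
x^+=ae_0+\frac\rho n\sum_{i=1}^ne_i,\qquad x^-=\frac\rho k\sum_{l=1}^ke_{i_l},
\]
where the $i_l$ are independent and uniform in $\{1,\dots,n\}$. The diameter is at most $a+2\rho\le D$.

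\textbf{Deterministic classifiers.} The risk is at least one unless $w\ne0$ and $f(x^+)>\eps'\|w\|_\infty$. In that case, scale $f$ so that $\|w\|_\infty=1$. Then $f(x^-)\le0$ implies
\[
\frac1n\sum_{i=1}^nw^{(i)}-\frac1k\sum_{l=1}^kw^{(i_l)}>\frac g\rho.
\]
By Chebyshev's inequality, this has probability at most $\rho^2/(kg^2)\le1/10$. Hence $\FP(f)\ge0.9$.

\textbf{The randomized classifier.} Let $J=\lfloor\frac12\log_2n\rfloor$. Draw $s$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$, and then draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,n\}$. Set
\[
f(x)=\mu x^{(0)}+\frac ns\sum_{l=1}^sx^{(j_l)}-\frac\rho4,\qquad\mu=\frac\rho{4(\eps-a)}\ge2.
\]
A false alarm requires some $j_l$ to equal some $i_{l'}$, so $\FP(Q)\le k/\sqrt n$. Both $kD/\Delta$ and $J$ are at most $n^{1/4}$. Hence $\FP(Q)\le\Delta/(DJ)$.

For an attack $\delta=(\delta_0,u)$, we have $\delta_0\ge\|u\|_1-\eps$, and therefore
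\[
f(x^++\delta)\ge\frac\rho2+\mu\|u\|_1-\frac ns\sum_{l=1}^s|u^{(j_l)}|.
\]
Evasion thus requires $u\ne0$. It also requires the average of $s$ independent copies of $Y=n|u^{(j)}|/\|u\|_1$, with $j$ uniform, to exceed $\mu$. Note that $\E Y=1$ and $\mu-1\ge\mu/2$. Truncation at $\mu s$ and Chebyshev's inequality bound this probability by
\[
s\,\Prob[Y>\mu s]+\frac4{s\mu^2}\,\E\big[Y^2\mathbf 1[Y\le\mu s]\big].
\]
For $Y>0$ and $s$ ranging over powers of two,
\[
\sum_{s<Y/\mu}s\le\frac{2Y}\mu,\qquad\sum_{s\ge Y/\mu}\frac1s\le\frac{2\mu}Y.
\]
The evasion probabilities of all $J$ sizes therefore sum to at most $10/\mu$. Since $\eps-a\le2\Delta$, we get $\FN_\eps(Q)\le10/(\mu J)\le320\Delta/(DJ)$. The claim follows from $J\ge\frac13\log_2n$.
\end{IEEEproof}

\subsection{$\ell_\infty$ attacks}

Our last example also shows that Proposition~\ref{prop:easy}(ii) is tight up to a logarithmic factor.

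\begin{theorem}\label{thm:linf}
For $m\ge2$, there are a dataset of diameter $1$ in $\ell_\infty^m$ and a randomized classifier $Q$ such that $R_{1/m}(f)\ge1/2$ for all $f$, and $R_{2/m}(Q)\le(32\ln m+2)/m$.
\end{theorem}
\begin{IEEEproof}
Let the legitimate distribution be uniform on $e_1,\dots,e_m$, and let the malicious sample $x^+$ be their centroid. If $\FP(f)\le1/2$, then $f\le0$ on at least $m/2$ of the $e_i$, and hence at the centroid of those points. Its coordinates lie in $[0,2/m]$, so it is within distance $1/m$ of $x^+$. Thus $\FN_{1/m}(f)=1$.

For $Q$, draw $s=\lceil32\ln m\rceil$ independent uniform indices $j_l$, and set
\[
f(x)=\frac1s\sum_{l=1}^sx^{(j_l)}-\frac1m\sum_{j=1}^mx^{(j)}+\frac1{2m}.
\]
The sample $e_i$ is flagged only if $i$ is drawn, so $\FP(Q)\le s/m$. An attack with $\|\delta\|_\infty\le2/m$ succeeds only if the mean of its sampled coordinates is at least $1/(2m)$ below the mean of all its coordinates. By Hoeffding's inequality, this has probability at most $e^{-s/32}\le1/m$.
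\end{IEEEproof}

\section{Kernelization}\label{sec:kernel}

As in~\cite{bruckner12,rotabulo}, let the data generator act in the feature space of a kernel $k$. We take this to be a separable Hilbert space. The squared diameter of the data is then
\[
D^2=\sup_{x,x'}\big[k(x,x)+k(x',x')-2k(x,x')\big].
\]

Theorems~\ref{thm:exist} and~\ref{thm:alg} remain true, with the Euclidean constants. Indeed, Lemma~\ref{lem:alt} can be applied in the finite-dimensional span of its samples, and only the projection of $w$ onto that span enters \eqref{eq:attack}. In Theorem~\ref{thm:exist}, the constraints are weakly closed and the unit ball is weakly compact. Algorithm~\ref{alg} needs only the kernel matrix.

For the RBF kernel, $D\le\sqrt2$. Against feature-space attacks, randomization therefore gains at most a factor $O(1/\sqrt{\eps^2-\eps'^2})$ for $\eps'<\eps\le\sqrt2$, whatever the bandwidth and the input dimension.

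\section{Discussion}\label{sec:discussion}

We return to the two questions of~\cite{rotabulo}. The first concerns the trade-off between detection and false alarms. Take $p=2$ and $\eps=\eps'$ in Theorem~\ref{thm:lp}. The detection rate of any hyperplane then exceeds its false-alarm rate by at most $0.1$. Yet a randomized classifier detects a fraction $1-O(m^{-1/2})$ of the attacks with no false alarms. The gain is therefore unbounded, even for fixed $D$ and $\eps$.

Such a gain requires an asymmetric distribution. On the same data, every Gaussian classifier has risk at least $0.45$ by Proposition~\ref{prop:easy}, regardless of its covariance or of the game used to train it.

The second question concerns unforeseen attacks. Suppose that the attacker may replace $x$ by any point of an arbitrary set $U(x)\subseteq\X$. Theorem~\ref{thm:exist} with $\eps=0$ gives
\[
\sup_{x'\in U(x)}\mathbf 1[f(x')\le0]\le K\sup_{x'\in U(x)}\beta_\Delta(Q,x').
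\]
The classifier $f$ does not depend on $U$. So any robustness of $Q$ that survives a further perturbation of size $\Delta$ is shared, up to the factor $K$, by one fixed hyperplane.

These are worst-case statements, with unoptimized constants, and they do not predict the gain on a particular corpus. The attack in Lemma~\ref{lem:alt} need not respect box or integrality constraints, or have a pre-image in the input space. The guarantee of Algorithm~\ref{alg} concerns the given dataset. Finally, we count a single evasion attempt; repeated attempts weaken randomized defenses~\cite{lucas23}.

\section{Related Work}\label{sec:related}

Pinot \emph{et al.}~\cite{pinot20} showed that mixtures can improve on deterministic classifiers against a regularized attacker. Meunier \emph{et al.}~\cite{meunier21} studied mixed equilibria of the adversarial examples game. Dbouk and Shanbhag~\cite{dbouk23} bounded the risk of a finite randomized ensemble in terms of the risks of its members, with a gain that depends on the ensemble size.

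The closest work is that of Gnecco Heredia \emph{et al.}~\cite{gnecco23}. They characterize when a mixture beats its base class, and give a four-point example in which mixing linear classifiers lowers the optimal error from $1/3$ to $1/4$. They also exhibit a maximal gap for a restricted family of hyperplanes, and derandomize into the larger class of thresholded mixtures. Our lower bounds hold against all hyperplanes, and our substitute is itself a hyperplane. Diakonikolas \emph{et al.}~\cite{dkm20} study robust learning of halfspaces with a slack in the attack strength, taking the best deterministic halfspace as the benchmark.

Maurey's sampling argument, which underlies the dimension-free convexity theorems of~\cite{adiprasito}, gives a weaker Euclidean form of Lemma~\ref{lem:core}. One subtracts the mean of $O(\theta^{-2})$ samples and applies a union bound. This yields probability $\Omega(\theta^2)$, and hence a factor $O(D^2/\Delta^2)$.

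Our improvement draws on ideas from Banach space theory. The harmonic sum is a variant of the series representation of $1$-stable vectors~\cite{ledoux91}, and its use is in the spirit of Nikishin's factorization theorem~\cite{nikishin70}. The clipping in Lemma~\ref{lem:norms}(c) adapts the truncation proof of Grothendieck's inequality~\cite{djt95}. The dyadic estimate in Theorem~\ref{thm:l1} is the standard one from the strong law of large numbers.

\section{Conclusions and Future Work}\label{sec:conclusions}

We have determined, up to constant factors, the largest advantage that randomization can give a linear classifier against $\ell_p$ evasion attacks with $p<\infty$, when the number of features is large. For $p>1$, this advantage is controlled by the diameter of the data and the two attack strengths. For $p=1$, it also grows with the logarithm of the number of features.

Two cases remain open. For Euclidean attacks of equal strength in dimension $m$, with no restriction on the diameter, we know only that the worst-case ratio lies between $\Omega(\sqrt m)$ and $m+2$. For $\ell_\infty$ attacks, we have not determined the sharp dependence on $\eps-\eps'$. On the practical side, it would be useful to train prediction games with the skewed distributions of Sect.~\ref{sec:lower}, and to measure how much of their advantage appears on spam and malware data.

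\end{document}
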